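\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\pf}{\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bec}{\preceq_{BEC}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the BEC-to-BMSC\\ Partial Orders of Polar Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yao \emph{et al.} proved three rules that turn a partial order (PO) between
polarization paths on the binary erasure channel (BEC) into a PO on every binary
memoryless symmetric channel (BMSC). One rule concerns the Bhattacharyya
parameter and two concern the bit-error probability. We derive all three from
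Jensen's inequality and two identities for the posterior standard deviation of
the input bit, without quoting any channel inequality. The two error-probability
rules become special cases of one more general rule, which we prove by a short
chain of inequalities for the minimum mean-square error. For the Bhattacharyya
rule we keep the known strategy and only shorten its derivation. The proof of the
three rules assumes a uniform binary input but no channel symmetry.
\end{abstract}

\section{Introduction}\label{sec:intro}
A polar code \cite{arikan} of length $2^n$ is built from $2^n$ synthesized
channels, one for each binary string of length $n$. Such a string is called a
polarization path. The code sends information through the most reliable of these
channels, so its design requires a ranking of the paths. For a given initial
channel the ranking can be approximated numerically \cite{talvardy}. A PO settles
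part of it for all initial channels at once.

The basic POs for BMSC come from channel degradation \cite{bardet,schurch,wu}.
Many more are known for the BEC, where comparing two paths means comparing two
polynomials \cite{wu,linwang,wangdragoi}. Yao \emph{et al.} \cite{yao} connected
the two settings. Their main result says that a PO for the BEC remains true for
every BMSC, in terms of the Bhattacharyya parameter or the bit-error probability,
after the paths are changed by one letter. It consists of rules 1--3 in
Table~\ref{tab}.

In this paper, we give a short self-contained proof of these rules. We follow one
random variable, the posterior standard deviation $R$ of the input bit. Its first
moment is the Bhattacharyya parameter and its second moment is the minimum
mean-square error (MMSE). Each polarization transform acts on $R$ through one
identity, and Jensen's inequality supplies all the bounds along a path.

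The main simplification concerns rules 2 and 3. In \cite{yao} they have separate
proofs. The first uses a sharp lower bound on the Bhattacharyya parameter, and
the second uses three propositions on the evolution of the error probability. We
need neither. The MMSE gives both rules at once, in the more general form of
rule 5. For rules 1 and 4 the gain is smaller and we claim no new mechanism. We
use the same two classical inequalities as \cite{yao}, and prove both of them in
a few lines.

\begin{table}[htbp]
\caption{POs for BMSC obtained from POs for BEC}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
 & \textbf{Condition} & \textbf{PO} & \textbf{In \cite{yao}} & \textbf{Here}\\
\hline
1 & $\gamma\bec\alpha$ & $\gamma1\preceq_Z1\alpha$ & Thm.\ 3.3 & Cor.\ \ref{cor:main}\\
\hline
2 & $\gamma\bec\alpha$ & $\gamma0\preceq_P1\alpha$ & Thm.\ 3.4 & Cor.\ \ref{cor:main}\\
\hline
3 & $\gamma\bec0^q0\tau$ & $\gamma\preceq_P0^q1\tau$ & Thm.\ 3.5 & Cor.\ \ref{cor:main}\\
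\hline
4 & $1\gamma\bec\alpha1$ & $\gamma\preceq_Z\alpha$ & Prop.\ 3.4 & Thm.\ \ref{thm:Z}\\
\hline
5 & $\gamma\bec0^q\tau0$ & $\gamma\preceq_P0^q1\tau$ & -- & Thm.\ \ref{thm:P}\\
\hline
\end{tabular}
\end{table}

Section~\ref{sec:known} defines the POs and reviews the earlier proofs.
Section~\ref{sec:proof} proves the rules in Table~\ref{tab} and ends with
examples. Section~\ref{sec:concl} concludes.

\subsection*{Notations and definitions}
A channel $W$ has input alphabet $\{+1,-1\}$ and an arbitrary output alphabet.
Its input $X$ is always uniform, and $Y$ denotes its output. The Bhattacharyya
parameter is
\[
Z(W)=\sum_y\sqrt{W(y|{+1})\,W(y|{-1})},
\]
with an integral of densities in place of the sum for general outputs. We write
$P_e(W)$ for the error probability of the best guess of $X$ from $Y$, and
$T(W)=2P_e(W)$.

Let $(X,Y)$ and $(X',Y')$ be independent uses of $W$. In multiplicative notation,
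the two transforms of \cite{arikan} are the channels
\begin{equation}\label{eq:transforms}
W^0:XX'\to(Y,Y'),\qquad W^1:X'\to(Y,Y',XX').
\end{equation}
The letters $\alpha,\gamma,\tau$ denote paths, which may be empty and need not
have equal lengths. The string $b^q$ is the letter $b\in\{0,1\}$ repeated
$q\ge0$ times. Paths are read from left to right, so
$W^{\alpha b}=(W^\alpha)^b$. As in \cite{yao}, for $x\in[0,1]$ put
\[
Z_0(x)=1-(1-x)^2,\quad Z_1(x)=x^2,\quad Z_{\alpha b}=Z_b\circ Z_\alpha,
\]
where the empty path gives the identity. Every $Z_\alpha$ is a strictly
increasing map of $[0,1]$ onto itself. If $W$ is a BEC with erasure probability
$x$, then $W^\alpha$ is equivalent to a BEC with erasure probability
$Z_\alpha(x)$.

\section{Partial Orders for BMSC and BEC}\label{sec:known}
We first recall the orders of \cite{yao}, and then explain which parts of our
argument come from earlier work.

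\subsection{The Three Orders}
\begin{definition}
For paths $\gamma$ and $\alpha$, we write
\begin{enumerate}
\item $\gamma\bec\alpha$ if $Z_\alpha(x)\le Z_\gamma(x)$ for all $x\in[0,1]$;
\item $\gamma\preceq_Z\alpha$ if $Z(W^\alpha)\le Z(W^\gamma)$ for every BMSC $W$;
\item $\gamma\preceq_P\alpha$ if $T(W^\alpha)\le T(W^\gamma)$ for every BMSC $W$.
\end{enumerate}
\end{definition}

The order $\bec$ is preserved when a common prefix or suffix is added to both
paths. A prefix only changes the point $x$, and a suffix applies an increasing
map to both sides.

\subsection{Earlier Proofs}
The proofs in \cite{yao} quote several relations for $P_e$ from \cite{relaxed},
together with the following relations for $z=Z(W)$:
\begin{equation}\label{eq:classical}
z\sqrt{2-z^2}\le Z(W^0)\le2z-z^2,\qquad Z(W^1)=z^2.
\end{equation}
The lower bound is iterated in closed form and extended first to paths with two
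blocks and then to all paths \cite[Lemma 3.1, Props.\ 3.2, 3.3]{yao}. This leads
to rules 1, 2 and 4. Rule 3 comes from a second family of bounds, started at
$T(W)$ \cite[Props.\ 3.6--3.8]{yao}. In later work on rate matching, Liu
\emph{et al.} replaced the block argument by an induction on letters
\cite[Lemma 4.3]{liu}, again quoting \eqref{eq:classical}. That is the shortest
earlier route to rule 1 that we know, and we use the same induction.

The upper bound and the equality in \eqref{eq:classical} appear in
\cite[Prop.\ 5]{arikan}. The lower bound appears in \cite[Exercise 4.62]{mct} and
\cite{korada}. A detailed proof is given in \cite[Sec.\ III-A]{wlvg}. It
decomposes $W$ into binary symmetric channels, computes a second derivative and
applies Jensen's inequality twice, and it notes that the upper bound follows from
the same convexity. Lemma~\ref{lem:jensen} below is this convexity argument,
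written without the decomposition or the derivative.

Describing a channel by the posterior mean of its input is standard
\cite[Ch.\ 4]{mct}. It is also known that the BEC is the least noisy BMSC with a
given $\chi^2$-capacity, that is, with a given MMSE \cite{roozbehani}. Our bound
\eqref{eq:M} is a comparison of this kind, which we prove directly. To our
knowledge, its use for the order $\preceq_P$ and the resulting rule 5 are new.

\section{A Short Proof of the Partial Orders for BMSC}\label{sec:proof}
\begin{definition}
For a channel $W$, let
\[
D=\E[X\mid Y],\qquad R=\sqrt{1-D^2},\qquad M(W)=\E[R^2].
\]
Thus $R$ is the posterior standard deviation of $X$, and $M(W)$ is the MMSE.
\end{definition}

The posterior probabilities of $X$ are $(1\pm D)/2$. Their geometric mean is
$R/2$, and the smaller of them is $(1-|D|)/2$. Bayes' rule therefore gives
\begin{equation}\label{eq:moments}
Z(W)=\E R,\qquad T(W)=1-\E|D|.
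\end{equation}
We have $1-|D|\le R^2\le R$, and Jensen's inequality gives
$(\E R)^2\le\E[R^2]=1-\E[D^2]\le1-(\E|D|)^2$. Hence
\begin{equation}\label{eq:static}
T(W)\le Z(W),\qquad Z(W)^2\le M(W)\le Z_0(T(W)).
\end{equation}

For $r,r'\in[0,1]$ put
\[
f(r,r')=\sqrt{1-(1-r^2)(1-r'^2)}.
\]
Let $R,R'$ be the posterior standard deviations of the two uses of $W$ in
\eqref{eq:transforms}. They are independent and identically distributed. Let
$R_0,R_1$ be the posterior standard deviations of $W^0,W^1$.

\begin{lemma}\label{lem:identities}
For every channel $W$,
\begin{equation}\label{eq:identities}
R_0=f(R,R'),\qquad \E[R_1\mid Y,Y']=RR'.
\end{equation}
\end{lemma}
\pf This is a direct use of Bayes' rule; see Appendix~\ref{app:bayes}. \e

\begin{lemma}\label{lem:jensen}
If $A,B$ are independent random variables with values in $[0,1]$, then
\begin{equation}\label{eq:jensen}
f(\E A,\E B)\le\E f(A,B).
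\end{equation}
In particular, for $r,r'\in[0,1]$,
\begin{equation}\label{eq:bernoulli}
f(r,r')\le1-(1-r)(1-r').
\end{equation}
\end{lemma}
\pf The number $f(r,r')$ is the Euclidean length of the vector
$(r,\,r'\sqrt{1-r^2})$, so it is convex in $r'$. By symmetry it is convex in $r$.
Jensen's inequality in each variable in turn gives \eqref{eq:jensen}. For
\eqref{eq:bernoulli}, take $A,B\in\{0,1\}$ with means $r,r'$, so that
$f(A,B)=1-(1-A)(1-B)$. \e

\subsection{POs from BEC to BMSC}
The BEC recursion bounds $\E R$ from above, and it bounds both $(\E R)^2$ and
$\E[R^2]$ from below.

\begin{proposition}\label{prop:paths}
For every channel $W$ and every path $\alpha$,
\begin{align}
Z(W^\alpha)&\le Z_\alpha(Z(W)),\label{eq:Z}\\
Z(W^\alpha)^2&\ge Z_\alpha(Z(W)^2),\label{eq:Z2}\\
M(W^\alpha)&\ge Z_\alpha(M(W)).\label{eq:M}
\end{align}
Equality holds in \eqref{eq:M} when $\alpha=0^q$.
\end{proposition}
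\pf Since $Z_0$ and $Z_1$ are increasing, induction on the length reduces each
claim to a single letter. Write $z=\E R$ and $m=\E[R^2]$.

For the letter $1$, \eqref{eq:identities} gives $\E R_1=z^2$, so \eqref{eq:Z} and
\eqref{eq:Z2} are equalities. Jensen's inequality conditioned on $(Y,Y')$ gives
$\E[R_1^2]\ge\E[(RR')^2]=m^2$, which is \eqref{eq:M}.

For the letter $0$, \eqref{eq:identities} and independence give
$\E[R_0^2]=Z_0(m)$. By \eqref{eq:jensen} and \eqref{eq:bernoulli},
\[
\sqrt{Z_0(z^2)}=f(z,z)\le\E R_0\le Z_0(z),
\]
which gives \eqref{eq:Z2} and \eqref{eq:Z}. \e

\begin{theorem}\label{thm:Z}
If $1\gamma\bec\alpha1$, then $Z(W^\alpha)\le Z(W^\gamma)$ for every binary-input
channel $W$. In particular, $\gamma\preceq_Z\alpha$.
\end{theorem}
\pf Let $z=Z(W)$. By \eqref{eq:Z}, the hypothesis and \eqref{eq:Z2},
\[
Z(W^\alpha)^2\le Z_{\alpha1}(z)\le Z_{1\gamma}(z)=Z_\gamma(z^2)\le Z(W^\gamma)^2.
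\]
\e

For the error probability we use the BEC hypothesis at the point $M(W)$. Along
the better path we follow $M$ through the leading zeros, where its recursion is
exact, and we switch to $Z$ at the first letter $1$.

\begin{theorem}\label{thm:P}
Let $q\ge0$. If $\gamma\bec0^q\tau0$, then $T(W^{0^q1\tau})\le T(W^\gamma)$ for
every binary-input channel $W$ with uniform input. In particular,
$\gamma\preceq_P0^q1\tau$.
\end{theorem}
\pf Let $m=M(W)$. By \eqref{eq:static} and the equality case of \eqref{eq:M},
$Z(W^{0^q})^2\le M(W^{0^q})=Z_{0^q}(m)$. Now use $T\le Z$, and apply \eqref{eq:Z}
to the channel $W^{0^q}$ and the path $1\tau$:
\[
T(W^{0^q1\tau})\le Z_\tau\big(Z(W^{0^q})^2\big)\le Z_{0^q\tau}(m).
\]
Apply $Z_0$, and continue with the hypothesis, \eqref{eq:M} and
\eqref{eq:static}:
\begin{align*}
Z_0\big(T(W^{0^q1\tau})\big)&\le Z_{0^q\tau0}(m)\le Z_\gamma(m)\\
&\le M(W^\gamma)\le Z_0\big(T(W^\gamma)\big).
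\end{align*}
The claim follows because $Z_0$ is strictly increasing. \e

The main result of \cite{yao} now follows.

\begin{corollary}\label{cor:main}
For all paths $\alpha,\gamma,\tau$ and all $q\ge0$:
\begin{enumerate}
\item $\gamma\bec\alpha$ implies $\gamma1\preceq_Z1\alpha$;
\item $\gamma\bec\alpha$ implies $\gamma0\preceq_P1\alpha$;
\item $\gamma\bec0^q0\tau$ implies $\gamma\preceq_P0^q1\tau$.
\end{enumerate}
\end{corollary}
\pf For 1), apply Theorem~\ref{thm:Z} to $1(\gamma1)\bec(1\alpha)1$. For 2),
apply Theorem~\ref{thm:P} with $q=0$ to $\gamma0\bec\alpha0$. For 3), note that
$01\bec10$, because $Z_{01}(x)-Z_{10}(x)=2x^2(1-x)^2$. Moving one zero to the
right, a letter at a time, gives $0^q0\tau\bec0^q\tau0$. So Theorem~\ref{thm:P}
applies. \e

\begin{remark}
The proof of Theorem~\ref{thm:P} does not use \eqref{eq:Z2} or any recursion for
$T$. Theorem 3.4 of \cite{yao} also contains the bounds
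$Z_0^{-1}(Z_\alpha(z^2))\le T(W^\alpha)\le Z_\alpha(z)$, where $z=Z(W)$. These
follow from \eqref{eq:static}, \eqref{eq:Z} and \eqref{eq:M}, even with $z^2$
replaced by $M(W)\ge z^2$.
\end{remark}

The summary table of \cite{yao} has four more rows, which lengthen a PO that is
already known \cite[Thm.\ 3.6]{yao}. They do not involve the BEC and are not used
above. We include them for completeness. Write $\tau_1\preceq\tau_2$ if, for
every BMSC $W$, the channel $W^{\tau_1}$ is degraded with respect to
$W^{\tau_2}$, that is, it can be obtained by randomly processing the output of
$W^{\tau_2}$.

\begin{proposition}\label{prop:rules}
Let $(\ast,b)$ be $(Z,1)$ or $(P,0)$, and let $p,q,r,s,t\ge0$ be integers.
\begin{enumerate}
\item If $\tau_1\preceq\tau_2$ and $\alpha\preceq_\ast\gamma$, then
$\tau_1\alpha b^p\preceq_\ast\tau_2\gamma b^p$.
\item If $0^p\alpha1^r\preceq_\ast1^q\gamma0^s$, then
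$0^p\tau\alpha b^t1^r\preceq_\ast1^q\tau\gamma b^t0^s$ for every path $\tau$.
\end{enumerate}
\end{proposition}
\pf See Appendix~\ref{app:rules}. \e

\subsection{Examples}
We show that Theorem~\ref{thm:P} covers pairs that are not instances of rule 2 or
rule 3.
\begin{enumerate}
\item Suppose that $\gamma\bec0^q\tau$. Rule 2 gives $\gamma0\preceq_P10^q\tau$.
Theorem~\ref{thm:P} gives $\gamma0\preceq_P0^q1\tau$, so the added letter $1$ may
be placed after the leading zeros.

\item Lin and Wang \cite{linwang} proved that $1^k0^n\bec0^k1^n$ whenever
$(1-2^{-2^k})^{2^n}\le1/2$. This condition holds for $n=2^k$. By the first
example,
\begin{equation}\label{eq:family}
1^k0^{2^k+1}\preceq_P0^k1^{2^k+1},\qquad k\ge1.
\end{equation}
For instance, $1100000\preceq_P0011111$. Rule 2 does not apply to
\eqref{eq:family}, since the path on the right starts with $0$. For $k\ge2$ the
hypothesis of rule 3 fails as well; see Appendix~\ref{app:example}.
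\end{enumerate}

\section{Conclusion}\label{sec:concl}
The rules of \cite{yao} that carry POs from BEC to BMSC follow from the two
identities \eqref{eq:identities} and Jensen's inequality. Following the MMSE
merges the two rules for the bit-error probability into one more general rule,
and removes their dependence on the lower bound in \eqref{eq:classical} and on
the recursion for $P_e$. The rule for the Bhattacharyya parameter still rests on
that lower bound, which we reproved in the form \eqref{eq:Z2}. We have not found
a proof of this rule that avoids it.

\appendices
\section{Proof of Lemma \ref{lem:identities}}\label{app:bayes}
Condition on $(Y,Y')$. Then $X$ and $X'$ are independent, with laws
$p(x)=(1+xD)/2$ and $p'(x)=(1+xD')/2$, where $D'=\E[X'\mid Y']$. The mean of
$XX'$ is $DD'$, so $R_0^2=1-D^2D'^2=f(R,R')^2$.

For $s=\pm1$, the event $XX'=s$ has probability $\pi_s=(1+sDD')/2$. If $\pi_s>0$,
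then given this event $X'=x$ has probability $p(sx)p'(x)/\pi_s$. On this event,
therefore,
\[
R_1=\frac{2\sqrt{p(s)p'(1)\,p(-s)p'(-1)}}{\pi_s}=\frac{RR'}{2\pi_s}.
\]
So each of the two values of $s$ contributes $RR'/2$ to $\E[R_1\mid Y,Y']$. This
is also true if $\pi_s=0$, since then $|D|=1$ and $R=0$. \e

\section{Proof of Proposition \ref{prop:rules}}\label{app:rules}
We use the following standard facts \cite{arikan,bardet,schurch,wu}. Both
transforms map BMSCs to BMSCs and preserve degradation. Degrading a channel
cannot decrease $Z$ or $T$. Finally, $01\preceq10$. Consequently, moving a $1$ to
the left or a $0$ to the right can only improve a path in the order $\preceq$.

For 1), the hypothesis $\alpha\preceq_\ast\gamma$ applied to $W^{\tau_1}$ gives
$\tau_1\alpha\preceq_\ast\tau_1\gamma$, and we also have
$\tau_1\gamma\preceq\tau_2\gamma$. Appending $b$ preserves $\preceq_\ast$,
because $Z(W^1)=Z_1(Z(W))$ and $T(W^0)=1-\E|DD'|=Z_0(T(W))$ for every $W$.

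For 2), use 1) in the middle step of
\begin{align*}
0^p\tau\alpha b^t1^r&\preceq\tau(0^p\alpha1^r)b^t\\
&\preceq_\ast\tau(1^q\gamma0^s)b^t\preceq1^q\tau\gamma b^t0^s.
\end{align*}
\e

\section{Proof of the Claim in Example 2}\label{app:example}
Rule 3 yields \eqref{eq:family} only if $1^k0^{2^k+1}\bec0^{k+1}1^{2^k}$. Let
$k\ge2$ and $u=2^{-2^k}\le1/16$. Bernoulli's inequality gives
$(1-u)^{1/(2u)}>1/2$ and $(1-u^2)^{1/u}\ge1-u$. Hence
\begin{align*}
Z_{1^k0^{2^k+1}}(1/2)&=1-(1-u)^{2/u}<\tfrac{15}{16},\\
Z_{0^{k+1}1^{2^k}}(1/2)&=(1-u^2)^{1/u}\ge\tfrac{15}{16}.
\end{align*}
So the required PO for the BEC fails at $x=1/2$. \e

\end{document}
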